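# Transferring Learning Trajectories of Deep Networks at Dimension-Free Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning transfer reuses the parameter updates of one training run for a second initialization, after permuting the hidden neurons. Its theoretical support (Chijiwa, 2024) concerns the first gradient of a two-layer network, and the argument needs a width exponential in the input dimension. We consider networks of any fixed depth, trained for any fixed number of steps, in every scaling from the kernel regime to the feature-learning regime. We prove that at width $N$ a single permutation matches all updates of two independent runs up to error $O(1/\sqrt{\log N})$. For inputs of bounded norm, the constant depends on neither the input dimension nor the data distribution, and the rate is optimal at every depth. The theorem covers smooth activations, and covers ReLU under an anti-concentration condition that we verify in several settings and show cannot be dropped. We also show that the original statement needs a correction, namely centering the output at initialization.

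## 1 Introduction

Training the same architecture twice on the same data repeats a great deal of work. Studies of linear mode connectivity suggest that the two runs differ largely by a relabeling of neurons (Entezari et al., 2022; Ainsworth et al., 2023). Chijiwa (2024) turned this into a method: permute the updates of a finished *source* run and add them to a new *target* initialization. The method rests on Assumption (P), which says that one permutation aligns the updates of both runs at every step.

The main theorem of that paper addresses Assumption (P) at the first step of a two-layer ReLU network. Its proof pairs neurons whose initial weights lie in the same small cube, and so needs exponentially many neurons in the input dimension $d$. Pairing initial weights cannot avoid this cost (Ferbach et al., 2024). Learning transfer, however, only needs the *updates* to agree.

**Width problem for learning transfer (informal).** *How wide must a deep network be for one permutation to align the whole trajectories of two independent runs? Must this width grow with the dimension or the size of the data?*

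In Section 3 we show that it need not. A gradient sees each neuron only through averages over the data, so neurons only have to be matched in a weak norm. Such a matching exists in any dimension, even after training has made the neurons dependent. In Section 4 we prove the corresponding lower bound. Together, these results identify the worst-case width for error $\varepsilon$ as $\exp(\Theta(\varepsilon^{-2}))$.

Our contributions are: (1) a dimension-free proof of Assumption (P) along the trajectories of deep networks, including the feature-learning regime; (2) a matching lower bound at every depth; (3) guarantees for layerwise linear assignment, for the gradient-matching objective, and for independently sampled mini-batches; and (4) counterexamples showing that output centering and a condition on ReLU gates are needed. Earlier work is discussed in Appendix D.

## 2 Background

### 2.1 Neural networks

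Fix a depth $L\ge2$, a number of steps $T\ge1$, an exponent $\alpha\in[1/2,1]$ and a bound $B\ge1$. For $x\in\mathbb R^d$, the network of width $N\ge2$ is
$$z_1=W_1x+b_1,\quad z_\ell=N^{-1/2}W_\ell h_{\ell-1}+b_\ell\ \ (1<\ell<L),\quad h_\ell=\sigma(z_\ell),\quad f(x;\theta)=N^{-\alpha}v^\top h_{L-1}.$$
The biases may be omitted. The entries of $\theta^0$ are i.i.d., either $\mathcal N(0,1)$ or uniform on $[-1,1]$. The activation is either *smooth*, meaning that $|\sigma(0)|$, $\sup|\sigma'|$ and $\mathrm{Lip}(\sigma')$ are at most $B$, or ReLU with $\sigma'(z)=\mathbf 1_{z>0}$.

Backpropagation computes $p_{L-1}=v$, $\delta_\ell=\sigma'(z_\ell)\odot p_\ell$ and $p_{\ell-1}=N^{-1/2}W_\ell^\top\delta_\ell$. The normalized gradient $J=N^{\alpha-1/2}\nabla_\theta f$ has blocks
$$J_{W_1}=N^{-1/2}\delta_1x^\top,\quad J_{W_\ell}=N^{-1}\delta_\ell h_{\ell-1}^\top,\quad J_{b_\ell}=N^{-1/2}\delta_\ell,\quad J_v=N^{-1/2}h_{L-1}.\tag{1}$$
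All blocks are on the same, width-independent scale in the Euclidean norm $\|\cdot\|$.

Step $t$ uses an arbitrary distribution $\mathcal D_t$ of pairs $(x,y)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le B$. This includes full-batch training, shared mini-batches, and pre-training followed by fine-tuning. For the labels that occur, the loss derivative $\partial_1\mathcal L(\cdot,y)$ is $B$-Lipschitz and $|\partial_1\mathcal L(0,y)|\le B$. Following Chizat et al. (2019), we subtract the initial output. Training is given by
$$\begin{aligned}
r^t(x,y)&=\partial_1\mathcal L\big(f(x;\theta^t)-f(x;\theta^0),y\big),& g^t&=\mathbb E_{\mathcal D_t}[r^tJ(x;\theta^t)]+\tau N^{-1/2}\xi^t,\\
\theta^t&=\theta^0+N^{\alpha-1/2}u^t,& u^{t+1}&=u^t-\eta_t\,\mathcal O_t(g^0,\dots,g^t),
\end{aligned}\tag{2}$$
with $u^0=0$ and $\eta_t,\tau\in[0,B]$. The optional noise $\xi^t$ is independent standard Gaussian in the bias coordinates and zero elsewhere. Without biases, $\tau=0$.

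The optimizer $\mathcal O_t$ is any deterministic $B$-Lipschitz map that vanishes at zero and commutes with neuron permutations. Gradient descent is $\mathcal O_t=g^t$, and momentum and clipping are also covered. The case $\alpha=1/2$ is the kernel scaling (Jacot et al., 2018). The case $\alpha=1$ is the maximal-update scaling, in which features are learned (Yang & Hu, 2021).

### 2.2 Permutation symmetry of NNs

An element $\pi=(\pi_1,\dots,\pi_{L-1})\in S_N^{L-1}$ moves neuron $i$ of layer $\ell$ to position $\pi_\ell(i)$, together with its bias and its incoming and outgoing weights. This action is orthogonal and preserves $f$. Relabeling the initialization and the noise preserves their law and relabels the entire run. Hence the neurons of a layer remain exchangeable during training, although they are no longer independent.

### 2.3 Neuron alignment by permutation symmetry

For a family $\Phi=(\phi_1,\dots,\phi_N)$ in a Hilbert space, possibly $\mathbb R$, put
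$$|\Phi|_N^2=\frac1N\sum_i\|\phi_i\|^2,\qquad \|\Phi\|_{\rm w}^2=\sup_{\|\psi\|\le1}\frac1N\sum_i\langle\psi,\phi_i\rangle^2\le|\Phi|_N^2 .$$
Weight matching and activation matching (Ainsworth et al., 2023) compare neurons in the first norm. We will use the second, which we call the weak norm.

## 3 Learning Transfer

### 3.1 Problem formulation

Consider two independent runs of (2), a source $(\theta_1^t)$ and a target $(\theta_2^t)$. A permutation defines the transferred trajectory
$$\theta^t_{2,\pi}=\theta_2^0+\pi(\theta_1^t-\theta_1^0).$$
We measure the error in Assumption (P) by
$$\mathrm{err}(\pi)=\max_{t<T}\|\pi g_1^t-g_2^t\|+\max_{t\le T}\|\pi u_1^t-u_2^t\|.$$
If both gradients at step $t$ have norm at least $g_{\min}$, their normalized distance $\|\pi g_1^t-g_2^t\|/\sqrt{\|g_1^t\|\|g_2^t\|}$ is at most $\mathrm{err}(\pi)/g_{\min}$. Chijiwa (2024) uses this distance, and likewise assumes that the gradient is non-degenerate.

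For ReLU we require that few neurons sit at the kink.

**Condition (A).** There are $K\ge1$ and $\beta>0$ such that $\mathbb P(|z^t_{\ell,1}(x)|\le s)\le Ks^\beta$ for all $t<T$, $\ell<L$ and $s\in[1/N,1]$. The probability is over the run and $x\sim\mathcal D_t$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $L,T,\alpha,B$, and for ReLU on $K,\beta$. "With high probability" means with probability at least $1-CN^{-c}$.

### 3.2 At what width does Assumption (P) hold?

**Theorem 3.1 (see Theorem A.1 for a finer bound).** *Let $\sigma$ be smooth, or let $\sigma$ be ReLU and assume (A). For every input dimension and all distributions $\mathcal D_0,\dots,\mathcal D_{T-1}$ as above, with high probability there is a permutation $\pi$ such that*
$$\mathrm{err}(\pi)\le\frac{C}{\sqrt{\log N}}.$$
*If each $\mathcal D_t$ has at most $n$ support points, the same holds with the bound $CN^{-c/n}$.*

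Condition (A) can often be verified with constants that do not depend on the data.

**Proposition 3.2.** *For ReLU, Condition (A) holds in each of the following cases, with $K,\beta$ independent of $N$, $d$ and the $\mathcal D_t$.*

- *(a) Biases are present, and either $T=1$ or $\alpha<1$.*
- *(b) Biases are present, $\alpha=1$, and training is gradient descent with $\eta_t\ge1/B$ and any noise level $\tau>0$. Here $K=B/\tau$.*
- *(c) $L=2$, biases are present or $\|x\|=1$, and the step sizes lie outside an exceptional subset of $[0,B]^T$ of any prescribed relative volume $\upsilon>0$. Here $K$ depends on $\upsilon$. The exceptional set may depend on $N$ and the task, and is empty if $T=1$.*

**Comparison with the original theorem.** Take $L=2$, $T=1$, $\alpha=1/2$, uniform initialization, squared loss and no biases. Replacing $(x,y)$ by $(x/\|x\|,\|x\|y)$ leaves $g^0$ unchanged, so case (c) applies. In the coordinates of Chijiwa (2024), the input is $\sqrt d\,x$ and the gradient is $(\sqrt d\,g^0_{W_1},\sqrt N\,g^0_v)$. For $N\ge d$, the normalized distance in those coordinates is therefore at most
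$$\mathrm{err}(\pi)\Big/\sqrt{\|g^0_{1,v}\|\,\|g^0_{2,v}\|},$$
and the non-degeneracy assumption made there bounds the denominator from below.

Thus Theorem 3.1 contains that theorem once the output is centered. Without centering, the statement is false (Proposition 4.2). The original coordinates discount the first layer by $\sqrt{d/N}$, whereas our upper and lower bounds weight all layers equally.

### 3.3 Algorithm: one linear assignment per layer

Minimizing $\mathrm{err}(\pi)$ couples adjacent layers. The optimal rate can nevertheless be attained by treating each layer separately. Put $a_\ell=r\delta_\ell$ and
$$\bar h_0=x,\qquad \bar h_\ell=N^{-1/2}h_\ell,\quad \bar a_\ell=N^{-1/2}a_\ell\quad(1\le\ell<L),\qquad \bar a_L=r .$$
Primes denote the target run. For source neuron $i$ and target neuron $j$ of layer $\ell$, write $\Delta a^t=a^t_{\ell,i}-a'^{\,t}_{\ell,j}$, and define $\Delta h^t$ and $\Delta\xi^t$ likewise. Set
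$$\mathrm{cost}_\ell(i,j)=\sum_{t<T}\Big\{\big\|\mathbb E_{\mathcal D_t}[\Delta a^t\,\bar h^t_{\ell-1}]\big\|^2+\big\|\mathbb E_{\mathcal D_t}[\Delta h^t\,\bar a'^{\,t}_{\ell+1}]\big\|^2+\big(\mathbb E_{\mathcal D_t}[\Delta a^t]+\tau\Delta\xi^t\big)^2\Big\}.$$
We prove Theorem 3.1 for
$$\pi_\ell\in\arg\min_{\varpi\in S_N}\sum_i\mathrm{cost}_\ell(i,\varpi(i)),\qquad 1\le\ell<L.\tag{3}$$
Given the costs, these are $L-1$ independent linear assignment problems, each solvable in polynomial time.

Rule (3) uses both runs. The objective that Chijiwa (2024) proposed for actual transfer does not use the target trajectory. It is
$$\mathcal P_T(\pi)=\sum_{t<T}\|\pi g_1^t-g^t_{2,\pi}\|^2,$$
where $g^t_{2,\pi}$ is the target's gradient in (2), evaluated at $\theta^t_{2,\pi}$. This objective is consistent.

**Corollary 3.3.** *Let $N\to\infty$ along any sequence of dimensions and tasks that satisfy the hypotheses of Theorem 3.1 with the same constants. For any random permutations $\hat\pi$, we have $\mathcal P_T(\hat\pi)\to0$ in probability if and only if $\mathrm{err}(\hat\pi)\to0$ in probability. In particular, both hold for minimizers of $\mathcal P_T$.*

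### 3.4 Additional guarantees

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.1.*

- *(a) **Predictions.** For the permutation (3), every $t\le T$ and every $\|x\|\le B$,*
$$\mathbb E\,\big|f(x;\theta^t_{2,\pi})-f(x;\theta_2^t)\big|\le C/\sqrt{\log N}.$$
- *(b) **Independent mini-batches.** Let each run replace $\mathbb E_{\mathcal D_t}$ by the average over its own $m$ fresh i.i.d. samples. With probability at least $1-C\min(m,N)^{-c}$, some $\pi$ satisfies $\mathrm{err}(\pi)\le C/\sqrt{\log N}+Cm^{-c}$. Condition (A) is needed only for the exact dynamics (2).*

## 4 What Cannot Be Improved?

The rate in Theorem 3.1 is sharp already at the first step.

**Theorem 4.1.** *Consider a ReLU network with biases, any $L$ and $\alpha$, and $\tau=0$. Let $d\ge n=\lceil400\log N\rceil$, let $\mathcal L(f,y)=\frac12(f-y)^2$, and let $\mathcal D_0$ be uniform on $(e_1,-1),\dots,(e_n,-1)$, where the $e_k$ are standard basis vectors. There is $c_L>0$ such that, for large $N$, with probability at least $0.9$,*
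$$\min_\pi\|\pi g_1^0-g_2^0\|\ge c_L/\sqrt{\log N}.$$

The proof shows that, under every permutation, paired neurons have different gates on a constant fraction of the data on average. On this task Theorem 3.1 therefore aligns gradients even though the neurons themselves cannot be aligned.

Neither centering nor Condition (A) can simply be deleted.

**Proposition 4.2.** *(a) In the uncentered setting of Theorem 3.1 of Chijiwa (2024), there is a distribution satisfying its hypotheses for which the minimal normalized distance does not tend to zero in probability.*

*(b) There is a fixed task for a bias-free ReLU network with $L=d=2$, $T=3$ and $\alpha=1$ such that, for some $c>0$, $\liminf_N\mathbb P(\min_\pi\mathrm{err}(\pi)\ge c)\ge1/2$.*

## 5 Conclusion

For fixed depth and training length, the worst-case width at which Assumption (P) holds with error $\varepsilon$ is $\exp(\Theta(\varepsilon^{-2}))$, with no dependence on the input dimension or the number of examples. This remains true when the network learns features.

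Our constants depend on $T$, and we make no claim about horizons that grow with the width. We have not verified (A) for noiseless ReLU networks with $\alpha=1$, $L>2$ and $T>1$. Corollary 3.3 justifies the objective $\mathcal P_T$, but whether the GMT and FGMT algorithms of Chijiwa (2024) come close to its minimum remains open.

## Appendix A. Validating Assumption (P) along the trajectory

The appendices use three standard facts.

- **(F1)** If $\omega$ is a standard Gaussian vector and $\mathbb P(\omega\in A)\ge1/2$, then $\mathbb P(\mathrm{dist}(\omega,A)\ge s)\le e^{-s^2/2}$ (Borell, 1975).
- **(F2)** An $N\times N$ matrix with our initialization law satisfies $\mathbb P(\|W\|_{\rm op}>C(\sqrt N+s))\le2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F3)** A log-concave density on $\mathbb R$ with variance $s^2$ is bounded by $1/s$ (Lovász & Vempala, 2007, Lemma 5.5). This applies to nonzero linear combinations of initial entries.

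Describe neuron $i$ of layer $\ell$ by its history
$$\phi_{\ell,i}=\big(h^t_{\ell,i},\,a^t_{\ell,i},\,\tau\xi^t_{\ell,i}\big)_{t<T}\in\mathcal H=\bigoplus_{t<T}\big(L^2(\mathcal D_t)\oplus L^2(\mathcal D_t)\oplus\mathbb R\big).$$
Note that $\mathcal H=L^2(\nu)$ for a measure $\nu$ of total mass $3T$. Let $\Phi_\ell=(\phi_{\ell,i})_{i\le N}$ and $\Sigma_\ell=\mathbb E[\phi_{\ell,1}\otimes\phi_{\ell,1}]$.

**Theorem A.1.** *Under the hypotheses of Theorem 3.1, $\operatorname{tr}\Sigma_\ell\le C$. Moreover, there is $c_0>0$, with the same dependencies as $c$, for which the following holds. If $\varepsilon\in(0,1]$ satisfies*
$$\varepsilon^{-1}\det(I+\varepsilon^{-2}\Sigma_\ell)\le N^{c_0}\quad\text{for all }\ell<L,\tag{4}$$
*then with high probability the permutation (3) has $\mathrm{err}(\pi)\le C\varepsilon$.*

This implies Theorem 3.1. Indeed, the left side of (4) is at most $e^{C/\varepsilon^2}$, so we may take $\varepsilon^2=C/(c_0\log N)$. The bounded range of $N$ where this exceeds $1$ is absorbed in the failure probability.

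With $n$ support points, $\Sigma_\ell$ has rank at most $3Tn$, so the left side of (4) is at most $(C/\varepsilon^3)^{3Tn}$. We may then take $\varepsilon=CN^{-c_0/(9Tn)}$. If this value exceeds $1$, the first bound already suffices.

**Proof.** The trace bound holds because $\operatorname{tr}\Sigma_\ell=\mathbb E|\Phi_\ell|_N^2$, which is at most $C$ by Lemma A.3. The rest follows from two claims.

*Claim (1).* With high probability, the following hold for all $\ell$ and $t$:

- the norms $|\Phi_\ell|_N$, $|\Phi'_\ell|_N$ and $\|r'^{\,t}\|_{L^2}$ are at most $C$;
- $\|r^t-r'^{\,t}\|_{L^2}\le\varepsilon$;
- some $\varpi_\ell\in S_N$ satisfies $\frac1N\sum_i\mathrm{cost}_\ell(i,\varpi_\ell(i))\le C\varepsilon^2$.

*Claim (2).* For every $\pi$,
$$\sum_t\|\pi g_1^t-g_2^t\|^2\le\frac2N\sum_{\ell,i}\mathrm{cost}_\ell(i,\pi_\ell(i))+2|\Phi_{L-1}|_N^2\sum_t\|r^t-r'^{\,t}\|^2_{L^2}.$$

*Proof of Claim (1).* By Lemmas A.2(a) and A.3, the three norms have bounded means and variances at most $CN^{-c}$. The same lemmas give $\mathbb E\|r^t-r'^{\,t}\|_{L^2}^2\le CN^{-c}$. Since $\varepsilon\ge N^{-c_0}$, Chebyshev's inequality gives the first two assertions when $c_0$ is small.

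Lemma A.4 provides $\varpi_\ell$ with $\|\varpi_\ell\Phi_\ell-\Phi'_\ell\|_{\rm w}\le15\varepsilon$. Expanding the cost in coordinates gives
$$\mathrm{cost}_\ell(i,j)=\sum_k\langle\psi_k,\phi_{\ell,i}-\phi'_{\ell,j}\rangle^2,$$
where the $\psi_k\in\mathcal H$ do not depend on $i,j$ and
$$\sum_k\|\psi_k\|^2=\sum_t\big(\mathbb E_{\mathcal D_t}\|\bar h^t_{\ell-1}\|^2+\mathbb E_{\mathcal D_t}\|\bar a'^{\,t}_{\ell+1}\|^2+2\big)\le C.$$
For $\ell=1$ this uses only $\|x\|\le B$, so $d$ does not enter. Applying the weak-norm bound to each $\psi_k$ proves the claim.

*Proof of Claim (2).* By (1), the weight blocks of $g^t$ are $\mathbb E_{\mathcal D_t}[\bar a_\ell\bar h_{\ell-1}^\top]$ for $1\le\ell\le L$. Let $\pi_0$ and $\pi_L$ be identities. The corresponding block of $\pi g_1^t-g_2^t$ is
$$\mathbb E_{\mathcal D_t}\big[(\pi_\ell\bar a_\ell-\bar a'_\ell)(\pi_{\ell-1}\bar h_{\ell-1})^\top\big]+\mathbb E_{\mathcal D_t}\big[\bar a'_\ell(\pi_{\ell-1}\bar h_{\ell-1}-\bar h'_{\ell-1})^\top\big].$$
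Permuting columns preserves the Frobenius norm, so $\pi_{\ell-1}$ can be dropped from the first matrix. For $\ell<L$, its squared norm is the average over paired neurons of the first term of $\mathrm{cost}_\ell$ at step $t$. For $\ell=L$, it is at most $\|r^t-r'^{\,t}\|_{L^2}^2|\Phi_{L-1}|_N^2$.

The second matrix vanishes for $\ell=1$, and otherwise gives the second term of $\mathrm{cost}_{\ell-1}$. The bias blocks give the third terms. Summing proves the claim.

For the minimizers (3), the two claims give $\max_t\|\pi g_1^t-g_2^t\|\le C\varepsilon$. The bound for $u^t$ follows because the $\mathcal O_t$ are Lipschitz and commute with $\pi$. $\square$

**Perturbed runs.** Generate $\theta^0$ and the noise from one standard Gaussian vector $\omega$. The uniform law is the image of $\mathcal N(0,1)$ under $s\mapsto\operatorname{erf}(s/\sqrt2)$, so this can be done entrywise by $1$-Lipschitz maps.

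A *$\rho$-perturbed run* replaces $\omega$ by any $\tilde\omega$ with $\|\tilde\omega-\omega\|\le\rho\sqrt N$. It then follows (2), except that the optimizer receives $\tilde g^t+\zeta^t$ in place of the run's own gradient $\tilde g^t$. The vectors $\zeta^t$ are arbitrary subject to $\|\zeta^t\|\le\rho$.

Let $X$ be computed from the run and possibly from auxiliary variables independent of $\omega$, such as data points. Auxiliary variables are never perturbed. We use $|\cdot|_N$ for neuron-indexed families, the operator norm for the hidden matrices $N^{-1/2}W_\ell$, and the Euclidean norm otherwise. Put
$$X^*=\sup_{1\text{-perturbed runs}}\|\tilde X\|,\qquad X^{[\rho]}=\sup_{\rho\text{-perturbed runs}}\|\tilde X-X\|.$$
These suprema of Borel functions are measurable in the completed probability space. Call $X$ *bounded* if $\mathbb E(X^*)^k\le C_k$ for every $k$. Call it *stable* if in addition
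$$\mathbb EX^{[\rho]}\le C\rho^c\qquad\text{for all }\rho\in[N^{-1/4},1].$$

Since $X^{[\rho]}\le2X^*$, a stable $X$ also satisfies
$$\mathbb E(X^{[\rho]})^2\le(\mathbb EX^{[\rho]})^{1/2}\big(\mathbb E(2X^*)^3\big)^{1/2}\le C\rho^c.$$
Both properties are preserved by sums and by $C$-Lipschitz maps of norm at most $C$ at zero. They are preserved by bilinear maps of norm at most $C$, because $(XY)^{[\rho]}\le C(X^*Y^{[\rho]}+X^{[\rho]}Y^*)$. By Jensen's inequality and Fubini's theorem, they are also preserved when we average over an auxiliary variable, or regard $X$ as an $L^2$ function of it.

**Lemma A.2.** *(a) If $X$ is real and stable, then $\mathbb E\operatorname{Var}_\omega X\le CN^{-c}$.*

*(b) Let $X=(X_1,\dots,X_N)$ be stable, with entries in a Hilbert space that are identically distributed given the auxiliary variables. Then for $q\in[1/N,1]$,*
$$\mathbb E\max_{|S|\le qN}|X\mathbf 1_S|_N\le Cq^c.$$

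**Proof.** In both parts we condition on the auxiliary variables and average over them at the end.

(a) Let $\mu$ be a median and $\rho=N^{-1/4}$. Apply (F1) to $\{X\le\mu\}$ and to $\{X\ge\mu\}$. Outside an event of probability $2e^{-\sqrt N/2}$, we get $|X-\mu|\le X^{[\rho]}$. Since $\mu^4\le2\mathbb E_\omega X^4$, Cauchy–Schwarz gives
$$\operatorname{Var}_\omega X\le\mathbb E_\omega(X^{[\rho]})^2+C(\mathbb E_\omega X^4)^{1/2}e^{-\sqrt N/4}.$$

(b) Put $\rho=3q^{1/4}\ge N^{-1/4}$. If $\rho>1$, boundedness suffices. Otherwise let $V^2=\mathbb E_\omega|X|_N^2$. For $|S|\le qN$ we have $\mathbb E_\omega|X\mathbf 1_S|_N^2\le qV^2$. Hence $A_S=\{|X\mathbf 1_S|_N\le\sqrt{2q}\,V\}$ has probability at least $1/2$.

There are at most $(e/q)^{qN}\le e^{2\sqrt qN}$ such sets $S$. By (F1), $\omega$ is within $\rho\sqrt N$ of every $A_S$, except with probability $e^{2\sqrt qN-4.5\sqrt qN}\le e^{-\sqrt N}$. When it is, the maximum is at most $\sqrt{2q}\,V+X^{[\rho]}$. The exceptional event contributes at most $Ve^{-\sqrt N/2}$ to the expectation. $\square$

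**Lemma A.3.** *For $(x,y)\sim\mathcal D_t$, the quantities $u^t,g^t,r^t,h^t_\ell,a^t_\ell$ and $J(x;\theta^t)$ are bounded, whether or not (A) holds. Under the hypotheses of Theorem 3.1 they are stable, and hence so is $\Phi_\ell$.*

**Proof.** *Step 1: boundedness.* The initial quantities $W_1^0x$, $b^0_\ell$, $v^0$ and $N^{-1/2}W^0_\ell$ ($\ell\ge2$), and the noise vectors, are stable. Their moments are bounded by sub-Gaussianity and (F2), and a $\rho$-perturbation changes each by at most $B\rho$.

Let $Y_0$ be one plus the sum of the norms of the initial quantities. Consider $\theta=\theta^0+N^{\alpha-1/2}u$ and $\hat\theta=\theta^0+N^{\alpha-1/2}\hat u$. Between these two points, each of $W_1x$, $b_\ell$, $v$ and $N^{-1/2}W_\ell$ changes by at most $BN^{\alpha-1}\|u-\hat u\|$. With $Y=C(Y_0+\|u\|+\|\hat u\|)^L$, induction over the layers gives
$$|z_\ell(x;\theta)-z_\ell(x;\hat\theta)|_N\le N^{\alpha-1}Y\|u-\hat u\|,\qquad|f(x;\theta)-f(x;\hat\theta)|\le Y\|u-\hat u\|.\tag{5}$$
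It also gives $|h_\ell|_N,|\delta_\ell|_N,\|J\|\le Y$. These estimates apply in perturbed runs too. Taking $\hat u=0$ bounds $r^t$, and boundedness follows by induction on $t$.

We record a consequence. Suppose that $u$ and $\hat u$ are multiples of $u^t$, with factors in $[0,1]$ independent of $\omega$. Then (5), exchangeability and Chebyshev's inequality give
$$\mathbb P\big(|z_{\ell,1}(x;\hat\theta)|\le s\big)\le\mathbb P\big(|z_{\ell,1}(x;\theta)|\le s+N^{(\alpha-1)/2}\big)+CN^{\alpha-1}.\tag{6}$$
For $\alpha<1$, a bound of the form (A) therefore passes from $\theta$ to $\hat\theta$ with new constants, because $s\ge1/N$.

*Step 2: gates.* Let $z,p\in\mathbb R^N$ be stable, and exchangeable given the auxiliary variables. For ReLU, assume that $z$ satisfies a bound of the form (A). We show that $\sigma'(z)\odot p$ is stable.

First, $G=\sigma'(z)$ is stable. This is immediate for smooth $\sigma$. For ReLU, gate $i$ can change only if $|z_i|\le s$ or $|\tilde z_i-z_i|>s$. Thus
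$$\mathbb E(G^{[\rho]})^2\le\mathbb P(|z_1|\le s)+s^{-2}\,\mathbb E(z^{[\rho]})^2,$$
and we take $s$ to be a small power of $\rho$. In both cases $\mathbb E(G^{[\rho]})^2\le C\rho^\gamma$ for a constant $\gamma\in(0,1]$.

Put $q=\rho^{\gamma/4}$. The event $E=\{(G^{[\rho]})^2>q^3\}$ has probability at most $Cq$. Outside $E$, every $\rho$-perturbation changes at most $qN$ gates by more than $q$. Writing $\tilde G\odot\tilde p-G\odot p=\tilde G\odot(\tilde p-p)+(\tilde G-G)\odot p$, we obtain
$$(G\odot p)^{[\rho]}\le Bp^{[\rho]}+q|p|_N+2B\max_{|S|\le qN}|p\mathbf 1_S|_N+2B|p|_N\mathbf 1_E.$$
By Lemma A.2(b) and Cauchy–Schwarz, the right side has expectation at most $C\rho^c$.

*Step 3: induction on $t$.* Suppose that $u^t$ and $g^0,\dots,g^{t-1}$ are stable. Let $\theta_\lambda=\theta^0+\lambda N^{\alpha-1/2}u^t$, where $\lambda$ is $0$, $1$, or an auxiliary uniform variable on $[0,1]$. The forward pass at $\theta_\lambda$ uses only sums, Lipschitz maps and bilinear maps, so it is stable. Applying Step 2 from the last layer to the first shows that the $\delta^t_\ell$ and $J(x;\theta^t)$ are stable.

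If $\alpha=1$, then $f=N^{-1}v^\top h_{L-1}$ is stable at both $\theta^t$ and $\theta^0$. If $\alpha<1$, we use
$$f(x;\theta^t)-f(x;\theta^0)=\int_0^1\langle J(x;\theta_\lambda),u^t\rangle\,d\lambda,$$
which holds in every perturbed run. It is valid for ReLU because a Lipschitz function of $\lambda$ has zero derivative almost everywhere on its zero set. By (6), Step 2 applies at $\theta_\lambda$, so the integral is stable.

In either case $r^t$ is stable, and therefore so are $a^t_\ell$, $g^t$ and $u^{t+1}$. $\square$

The last lemma combines spectral truncation and randomized rounding, as used for covariance loss by Boedihardjo et al. (2021; 2023), with the cell counting of Entezari et al. (2022). Stability takes the place of independence between neurons.

**Lemma A.4.** *Under the hypotheses of Theorem 3.1, if $c_0$ is small enough and (4) holds, then with high probability $\min_{\varpi\in S_N}\|\varpi\Phi_\ell-\Phi'_\ell\|_{\rm w}\le15\varepsilon$.*

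**Proof.** Drop the index $\ell$. Let $Q\le N^{c_0}$ be the left side of (4), and let $\hat\Sigma=\frac1N\sum_i\phi_i\otimes\phi_i$. There is a constant $\kappa\in(0,1]$ such that
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm HS}^2\le CN^{-\kappa},\qquad\operatorname{Var}F(\Phi)\le CN^{-\kappa}\tag{7}$$
for every $F$ that is $1$-Lipschitz for $|\cdot|_N$. Both bounds follow from Lemmas A.2(a) and A.3. For the first, the integral kernel of $\hat\Sigma$, evaluated at two independent points drawn from $\nu/(3T)$, is a normalized inner product of two stable vectors. For the second, $F(\Phi)-F(0)$ is stable with the same constants as $\Phi$.

Take $c_0\le\kappa/48$. With high probability, $\|\hat\Sigma-\Sigma\|_{\rm op}\le\varepsilon^2$ in both runs. Call this event $E_0$.

*Truncation.* Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\Sigma$ that exceed $\varepsilon^2$, and let $P$ project onto their eigenvectors. Then $k\le2^k\le\varepsilon Q$. On $E_0$,
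$$\|(I-P)\Phi\|_{\rm w}\le\sqrt2\,\varepsilon.\tag{8}$$
If $k=0$, any permutation works. Otherwise, let $w_i\in\mathbb R^k$ be the coordinates of $P\phi_i$ in the eigenbasis, and define
$$R(w)=1+\frac1k\sum_j\frac{|w_j|}{\sqrt{\lambda_j}}.$$
On $E_0$ we have $\hat\Sigma_{jj}\le2\lambda_j$, so $\frac1N\sum_iR(w_i)^2\le2+\frac2k\sum_j\hat\Sigma_{jj}/\lambda_j\le6$.

*Coding.* To *round* $s\in\mathbb R$ means to output the integer $n$ with probability $\Lambda(s-n)$, where $\Lambda(s)=(1-|s|)_+$. Rounding is unbiased and has error at most $1$. We use independent randomness for all roundings, in both runs.

Round $R(w_i)$ to $M_i\ge1$. Then round the coordinates of $w_i/(\varepsilon M_i)$ to get $Z_i\in\mathbb Z^k$. The *code* of neuron $i$ is $(M_i,Z_i)$. Since $M_i\le2R(w_i)$, on $E_0$ we have
$$\frac1N\sum_iM_i^2\le24.\tag{9}$$
Since $M_i\ge R(w_i)-1$ and $\lambda_j>\varepsilon^2$, each $Z_i$ lies in the set
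$$\mathcal Z=\Big\{Z\in\mathbb Z^k:\sum_j\varepsilon|Z_j|/\sqrt{\lambda_j}\le2k\Big\}.$$
Its size satisfies
$$|\mathcal Z|\le e^{2k}\prod_j\sum_{n\in\mathbb Z}e^{-\varepsilon|n|/\sqrt{\lambda_j}}\le\prod_je^2\Big(1+\frac{2\sqrt{\lambda_j}}\varepsilon\Big)\le\prod_j\Big(1+\frac{\lambda_j}{\varepsilon^2}\Big)^5\le Q^5.$$

*Pairing.* A vector $w$ receives the code $(M,Z)$ with probability
$$\Lambda(R(w)-M)\prod_j\Lambda\Big(\frac{w_j}{\varepsilon M}-Z_j\Big).$$
This function of $w$ has Lipschitz constant at most $(1+\sqrt k)/\varepsilon\le2Q$. Let $n_{M,Z}$ be the fraction of neurons with this code. Its conditional mean given $\Phi$ is $2Q$-Lipschitz in $\Phi$, and its conditional variance is at most $1/N$. By (7), $\mathbb E|n_{M,Z}-n'_{M,Z}|\le CQN^{-\kappa/2}$. With $\bar M=N^{\kappa/8}$,
$$\mathbb E\sum_{M\le\bar M,\ Z\in\mathcal Z}|n_{M,Z}-n'_{M,Z}|\le CQ^6N^{-3\kappa/8}\le CN^{-\kappa/4}.$$
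So with high probability this sum is at most $N^{-\kappa/8}$.

Within each code with $M\le\bar M$, pair as many source and target neurons as possible. By (9), with high probability the leftover set $S$ in either run has at most $25N^{1-\kappa/8}$ elements. Pair the leftovers arbitrarily, and call the resulting permutation $\varpi$. By Lemma A.2(b), the maximum of $|\Phi\mathbf 1_S|_N$ over sets of this size has mean at most $CN^{-\kappa'}$, for a constant $\kappa'>0$. Taking $c_0\le\kappa'/2$, we get with high probability, in both runs,
$$|\Phi\mathbf 1_S|_N\le\varepsilon.\tag{10}$$

*Rounding errors.* Put $e_i=\varepsilon M_iZ_i-w_i$. Given $\Phi$ and the $M_i$, the coordinates $e_{ij}$ are independent, centered and bounded by $\varepsilon M_i$. Consider the matrix $H=\frac1N\sum_{i:M_i\le\bar M}e_ie_i^\top$. On $E_0$, its diagonal entries are at most $24\varepsilon^2$ by (9). Its off-diagonal part has expected squared Frobenius norm at most $k^2\varepsilon^4\bar M^4/N\le\varepsilon^4N^{-1/4}$. Hence with high probability, in both runs,
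$$\|H\|_{\rm op}\le25\varepsilon^2.\tag{11}$$
The summands are positive semidefinite, so (11) also holds when the sum is restricted to neurons paired by code.

For such a pair $(i,j)$,
$$\phi_i-\phi'_j=(I-P)\phi_i-(I-P)\phi'_j-e_i+e'_j.$$
Combining (8), (11) and (10) gives $\|\varpi\Phi-\Phi'\|_{\rm w}\le(2\sqrt2+10+2)\varepsilon\le15\varepsilon$. $\square$

## Appendix B. Remaining proofs for Section 3

**Proof of Proposition 3.2.** (a) At initialization, $b^0_{\ell,1}$ is independent of the rest of $z^0_{\ell,1}(x)$ and has density at most $1/2$. So $\mathbb P(|z^0_{\ell,1}(x)|\le s)\le s$ for every $x$. For $\alpha<1$, apply (6), whose proof did not use (A).

(b) The case $t=0$ is as in (a). For $t\ge1$, $z^t_{\ell,1}(x)$ equals $-\eta_{t-1}\tau\xi^{t-1}_{\ell,1}$ plus a variable independent of $\xi^{t-1}_{\ell,1}$. The probability is therefore at most $Bs/\tau$.

(c) Write $z^t=z^t_{1,1}(x)$. By (a) or (F3), $\mathbb P(|z^0|\le s)\le4s$, which settles $T=1$. Now draw the step sizes independently and uniformly from $[0,B]$. Then $z^{t+1}=z^t-\eta_tw$, where $(z^t,w)$ is independent of $\eta_t$.

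Let $s\le1/4$ and $|z^t|>\sqrt s$. The event $|z^{t+1}|\le s$ requires $|w|\ge\sqrt s/(2B)$. It then has conditional probability at most $2s/(B|w|)\le4\sqrt s$. Thus
$$\mathbb P(|z^{t+1}|\le s)\le\mathbb P(|z^t|\le\sqrt s)+4\sqrt s,$$
and induction gives $\mathbb P(|z^t|\le s)\le Cs^{2^{-t}}$ for every admissible $x$. With $\beta=2^{-T}$, and $x\sim\mathcal D_t$ in the $t$-th term, the sum
$$\sum_{t<T}\sum_{j\ge0}2^{j\beta}\,\mathbb P\big(|z^t|\le2^{-j}\mid\eta\big)$$
has mean at most $C$. By Markov's inequality it is at most $C/\upsilon$ outside a set of schedules of relative volume $\upsilon$. This gives (A). $\square$

**Proof of Corollary 3.3.** Put $\zeta^t=\hat\pi g_1^t-g^t_{2,\hat\pi}$, so that $\mathcal P_T(\hat\pi)=\sum_t\|\zeta^t\|^2$. The optimizer commutes with $\hat\pi$, so the transferred trajectory is the target run perturbed by the $\zeta^t$. Its gradient at step $t$ depends only on the earlier perturbations. Whenever $\max_{s<t}\|\zeta^s\|\le\rho\le1$, it follows that
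$$\Big|\,\|\zeta^t\|-\|\hat\pi g_1^t-g_2^t\|\,\Big|\le(g_2^t)^{[\rho]}.$$
For each fixed $\rho$ and large $N$, the right side has mean at most $C\rho^c$. So if the earlier $\zeta^s$ tend to zero in probability, the left side does too. Induction on $t$ gives both implications, since the gradient errors control the errors in $u^t$. By Theorem 3.1, some sequence of permutations has $\mathrm{err}\to0$ in probability, and hence $\min_\pi\mathcal P_T(\pi)\to0$ in probability. $\square$

**Proof of Corollary 3.4.** (a) Theorem A.1, together with the moment bounds on its exceptional event, gives $\mathbb E\|\pi u_1^t-u_2^t\|^2\le C/\log N$. Apply (5) at the target initialization with $u=\pi u_1^t$ and $\hat u=u_2^t$, and then Cauchy–Schwarz.

(b) Couple each mini-batch run with the exact run that has the same $\omega$. Let $\zeta^t$ be its sampling error at step $t$, and put $\rho=\min(m,N)^{-1/4}$. While the earlier errors have norm at most $\rho$, the current iterate belongs to a $\rho$-perturbed run. The conditional second moment of $\zeta^t$ is then at most $m^{-1}\mathbb E_{\mathcal D_t}[((r^tJ)^*)^2]$.

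Hence all sampling errors are at most $\rho$, except with probability $C/(m\rho^2)\le C\rho^2$. In that case the mini-batch gradient is within $\rho+(g^t)^{[\rho]}$ of $g^t$. By Lemma A.3 and Markov's inequality, this is at most $C\rho^c$ with probability $1-C\rho^c$. Theorem 3.1 for the two exact runs completes the proof. $\square$

## Appendix C. Proofs for Section 4

**Proof of Theorem 4.1.** Here $r^0=1$, so entry $(i,k)$ of $g^0_{W_1}$ is $\delta_{1,i}(e_k)/(n\sqrt N)$ for $k\le n$.

*Many gates disagree.* Let $\mu$ be the upper quartile of the initialization law. Call a first-layer source neuron *good* if $b_{1,i}\ge-\mu$, and a target neuron *good* if $b'_{1,j}\le\mu$. With probability tending to one, each run has at least $2N/3$ good neurons. Every permutation then forms at least $N/3$ good pairs.

Condition on the biases and fix a good pair. The $n$ events $\{z_{1,i}(e_k)>0\ge z'_{1,j}(e_k)\}$ are independent, and each has probability at least $1/16$. By Chernoff's bound, fewer than $n/32$ of them occur with probability at most $e^{-n/128}\le N^{-3}$. Take a union bound over the pairs. With probability tending to one, every $\pi$ has at least $Nn/96$ indices $(i,k)$ with
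$$\delta_{1,i}(e_k)-\delta'_{1,\pi_1(i)}(e_k)=p_{1,i}(e_k).$$

*Few backward signals are small.* Fix $i$ and $x=e_k$. We have $p_{1,i}=v^\top w_{L-1}$, where $w_1$ is the $i$-th basis vector of $\mathbb R^N$ and
$$w_\ell=N^{-1/2}\sigma'(z_\ell)\odot W_\ell w_{\ell-1}.$$
Given the lower layers and $w_{\ell-1}\ne0$, the ratio $\|w_\ell\|^2/\|w_{\ell-1}\|^2$ is an average of $N$ i.i.d. terms of bounded variance. Negating a row and its bias flips the gate almost surely. Hence the mean of each term is half the variance of an entry, which is at least $1/6$.

Thus $\|w_{L-1}\|^2\ge12^{-L}$ with probability $1-C/N$. As $v$ is independent of $w_{L-1}$, (F3) gives $\mathbb P(|p_{1,i}|\le s)\le C(s+1/N)$, where $C$ depends only on $L$.

Choose $s=s(L)$ small. By Markov's inequality, for large $N$, with probability at least $0.95$ at most $Nn/192$ indices have $|p_{1,i}(e_k)|\le s$. On the intersection of these events, every $\pi$ satisfies
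$$\|\pi g_1^0-g_2^0\|^2\ge\frac1{Nn^2}\cdot\frac{Nn}{192}\,s^2=\frac{s^2}{192\,n}.\qquad\square$$

**Proof of Proposition 4.2.** (a) The original proof treats the initial output as negligible, but its variance does not vanish. Take $d=1$ and $f(x)=\sum_iv_i\sigma(w_ix)$, with $w_i$ and $\sqrt Nv_i$ uniform on $[-1,1]$. Take any boundedly supported distribution with a continuous density and $m_\pm=\mathbb E[yx_\pm]\ne0$. Then $\mathbb E[y\sigma(wx)]=w_+m_++w_-m_-$ is nonzero almost surely, so the original non-degeneracy assumption holds.

We have $f(x)=A_+x_++A_-x_-$, where $A_\pm=\sum_iv_i(w_i)_\pm$. These converge jointly in law to independent $\mathcal N(0,1/18)$ variables. Put $R_\pm=A_\pm\mathbb E[x_\pm^2]-m_\pm$. The derivative of the expected squared loss in $v_i$ is $(w_i)_+R_++(w_i)_-R_-$. Its derivative in $w_i$ has absolute value at most $|v_i|\max|R_\pm|$.

Therefore $\|\nabla\|^2/N=(R_+^2+R_-^2)/6+o_{\mathbb P}(1)$, and the limit law has no atoms. Permutations preserve norms, so the normalized distance is always at least
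$$\big|\,\|\nabla\|-\|\nabla'\|\,\big|\Big/\sqrt{\|\nabla\|\|\nabla'\|}.$$
This converges in law to an almost surely positive variable.

(b) Use Gaussian initialization, squared loss, and gradient descent with $\eta_t=1$ on one example per step. With input $x$ and residual $r$, a neuron $(w,v)$ becomes
$$\big(w-rv\mathbf 1_{w\cdot x>0}\,x,\ \ v-r(w\cdot x)_+\big).$$
Write $(w_1,w_2,v)$ for its initial value and $s=w_1+v$.

Step $0$ uses $x=e_1$ and $y=1$, so the residual is $-1$. Neurons with $w_1>0$ become $(s,w_2,s)$, and the others do not move. The neurons are still i.i.d.

Step $1$ uses $x=(1,1)$. Its label is the mean of the centered output minus one, which does not depend on $N$. The residual is $1+\epsilon_N$, where $\epsilon_N$ is an average of centered, non-degenerate i.i.d. variables of finite variance. Thus $\epsilon_N\to0$ in probability, and each sign has limiting probability $1/2$.

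After this step, a neuron in $E=\{w_1>0,\ s+w_2>0\}$ has first coordinate $-\epsilon_Ns$ and output weight $-w_2-\epsilon_N(s+w_2)$. Outside $E$, the first coordinate tends to one of $s$, $w_1$ and $w_1-v$, each of which is almost surely nonzero.

Step $2$ uses $x=e_1$. The centered output converges in probability to a constant, and we choose the label so that the residual tends to $1$. By the law of large numbers, the $W_1$ block of this gradient has squared norm
$$\Gamma+\mathbb E\big[w_2^2\,\mathbf 1_E\,\mathbf 1_{\pm s>0}\big]+o_{\mathbb P}(1).$$
Here $\Gamma$ is the constant contribution from outside $E$, and $\pm$ is the sign of $-\epsilon_N$.

For the plus sign, the expectation is at least $\frac12\mathbb P(w_1>0,s>0)=\frac3{16}$. For the minus sign, it is at most $\frac12\mathbb P(w_1>0,s<0)=\frac1{16}$. The two runs have opposite signs with probability tending to $1/2$. Their blocks then have different limiting norms, and no permutation changes a norm. $\square$

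## Appendix D. Related Work

**Learning transfer and model editing.** The transfer rule, Assumption (P) and the objective $\mathcal P_T$ are due to Chijiwa (2024). Rinaldi et al. (2025; 2026) developed methods that move fine-tuning updates between pre-trained models by permutation or orthogonal alignment. Sharma et al. (2024) gave experimental evidence that a single permutation can linearly connect two runs throughout training.

**Linear mode connectivity and permutation symmetry.** Entezari et al. (2022) paired the neurons of random two-layer networks by counting them in cells. Ferbach et al. (2024) used optimal transport to treat trained two-layer networks and deep networks with independent neuron weights. They also proved a lower bound of order $N^{-2/d}$ on the mean squared error of matching weights. Those results align the parameters themselves. Ours aligns only their changes, and makes no assertion about mode connectivity.

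**Wide-network limits.** Yang & Hu (2021) described the feature-learning limit for a fixed number of steps. Altrock & Dereich (2026) couple trained neurons with independent copies of a limiting neuron, uniformly on compact input sets, for Gaussian initialization and $C^1$ activations. This is the closest work on comparing trained deep networks neuron by neuron. These limit theorems fix the input dimension and the training batches. We avoid constructing a limit, and obtain an explicit rate that is uniform over both.

**Weak regularity and covariance loss.** The scale $1/\sqrt{\log N}$ is familiar from the weak regularity lemma (Frieze & Kannan, 1999) and from covariance loss under quantization (Boedihardjo et al., 2021; Jain et al., 2022; Boedihardjo et al., 2023). Lemma A.4 borrows truncation and rounding from this literature, and Theorem 4.1 adapts its use of a Boolean cube of logarithmic dimension. Matching in $\|\cdot\|_{\rm w}$ is a permutation version of the subspace robust Wasserstein distance (Paty & Cuturi, 2019), whose convergence for i.i.d. samples in a Hilbert ball was studied by Vasan (2025). What we add is the reduction of trajectory matching to this norm, and the stability argument that makes it apply to the dependent, unbounded neurons of a trained deep network.
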